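# A SHORT PROOF OF SADOWSKY'S ENTROPY CONDITION FOR IMPORTANCE SAMPLING, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

Sadowsky (1996) gave a necessary condition for efficient importance sampling of a large deviations probability: the sampling distribution must be close, in normalized relative entropy, to the exponential twists at exposed points $x$ near a most likely point $\gamma$ of the rare set. We obtain the entropy bound behind this condition from the inequality $\log u\le u$, a compactness argument and Varadhan's lemma. As in the original, the rate function $I$ is good, the scaled logarithmic moment generating functions have finite upper limits, and the rare set is a continuity set. Convexity of $I$ is not needed. The published statement omits a requirement that its proof uses, namely $I(x)\to I(\gamma)$. We show that the statement is valid exactly when this requirement holds, and that it can fail for Brownian motion.

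## 1. Introduction and summary.

Suppose that the laws $\mathbf P=\{P_\varepsilon\}$ obey a large deviations principle with rate function $I$, and that we wish to estimate $P_\varepsilon(E)$. Call $\mathbf Q=\{Q_\varepsilon\}$ a *candidate* if each $Q_\varepsilon$ is a probability measure with $1_EP_\varepsilon\ll Q_\varepsilon$. Given $L$ independent samples from $Q_\varepsilon$, the importance sampling estimator is

$$
\hat P_\varepsilon(E)=\frac1L\sum_{l=1}^{L}W_\varepsilon\big(X^{(l)}\big),
\qquad W_\varepsilon=\frac{d(1_EP_\varepsilon)}{dQ_\varepsilon}. \tag{1}
$$

The candidate is $\nu$-efficient if subexponentially many samples bring the $\nu$th moment of (1) within a constant factor of $P_\varepsilon(E)^\nu$. The main result of Sadowsky (1996), his Theorem 2, is a necessary condition for efficiency that assumes nothing about the structure of $\mathbf Q$.

The only earlier proof known to us is the original one, which rests on six lemmas. It expands the moments of (1), with details deferred to Sadowsky (1993). It then takes Fenchel transforms of weighted moment generating functions, develops large deviations estimates for twisted and conditioned twisted laws, and applies a variational formula over measures.

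Later work treats neighboring questions. Dieker and Mandjes (2005) used Varadhan's lemma to sharpen Sadowsky's Theorem 3, which concerns a single exponential twist. Guyader and Touchette (2020) characterized efficiency for general samplers, assuming a joint large deviations principle for the observable and the log-likelihood ratio. Chatterjee and Diaconis (2018) related the required sample size to the relative entropy of $P_\varepsilon(\cdot\,|E)$ with respect to $Q_\varepsilon$; see also Beh, Flayac, Morio and Simatos (2026).

Our proof splits the log-likelihood ratio into a constant and the logarithms of two random variables of mean one. The inequality $\log u\le u$ disposes of both logarithms, so that only the constant has to be estimated. The ingredients are familiar. Bounding a likelihood ratio moment from below by an entropy is the idea of Sadowsky's Lemma 6, and it also appears in the treatment of Siegmund's algorithm in Asmussen and Glynn (2007), Chapter VI. Anantharam (2017) gives the general variational formula. Our Lemma 1 is a variant of the weak triangle inequality for Rényi divergences [Mironov (2017), Proposition 11], and Lemma 2 uses the argument of Dini's theorem.

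A correction is unavoidable. Near its end, the original proof infers $I(x)\to I(\gamma)$ from $x\to\gamma$ by lower semicontinuity, which gives only an inequality. The theorem as printed is in fact false. We prove the quantitative bound reached before that step, in a somewhat stronger form. From it we deduce the printed assertion for every $\mathbf P$, $E$ and $\gamma$ for which that assertion is true.

Section 2 states the results. Section 3 gives the counterexample and checks that Sadowsky's application is unaffected by the correction. The proofs are in Section 4, and Section 5 compares them with the original.

## 2. Presentation of results.

Let $\mathscr X$ be a locally convex Hausdorff topological vector space with dual $\mathscr X^*$. All measures are Borel. Write $I(B)=\inf_B I$ and

$$
\Lambda_\varepsilon(\lambda)=\varepsilon\log\int e^{\langle\lambda,y\rangle/\varepsilon}P_\varepsilon(dy),
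\qquad
P^\lambda_\varepsilon(dy)=e^{[\langle\lambda,y\rangle-\Lambda_\varepsilon(\lambda)]/\varepsilon}P_\varepsilon(dy).
$$

We use Sadowsky's standing hypothesis, with convexity of $I$ omitted.

**(A)** The function $I:\mathscr X\to[0,\infty]$ has compact level sets, and for every Borel set $B$,

$$
-I(B^o)\le\liminf_{\varepsilon\to0}\varepsilon\log P_\varepsilon(B)\le\limsup_{\varepsilon\to0}\varepsilon\log P_\varepsilon(B)\le-I(\overline B).
$$

Moreover, $\limsup_{\varepsilon\to0}\Lambda_\varepsilon(\lambda)<\infty$ for every $\lambda\in\mathscr X^*$.

The proofs in Section 4 quote one result, Varadhan's lemma [Dembo and Zeitouni (1993), Theorem 4.3.1], in the following special case. *Under* (A), *if $h:\mathscr X\to\mathbf R$ is continuous and bounded above by a continuous affine function, then*

$$
\lim_{\varepsilon\to0}\varepsilon\log \mathrm E_{P_\varepsilon}\big[e^{h/\varepsilon}\big]=\sup_{\mathscr X}\,(h-I)<\infty. \tag{2}
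$$

The last part of (A) supplies both the moment condition of that lemma and the finiteness in (2).

A point $x$ is *exposed*, with *exposing hyperplane* $\lambda_x\in\mathscr X^*$, if $I(x)<\infty$ and

$$
I(y)>I(x)+\langle\lambda_x,y-x\rangle\qquad\text{for all }y\ne x.
$$

Let $\mathscr F$ be the set of exposed points. Our results hold for any choice of the $\lambda_x$. A Borel set $E$ is a *continuity set* if

$$
0<I(E)=I(\overline E)=I(E^o\cap\mathscr F)<\infty.
$$

For such a set, (A) gives $\varepsilon\log P_\varepsilon(E)\to-I(E)$. A *point of continuity* is a limit $\gamma$ of a sequence in $E^o\cap\mathscr F$ such that $I(\gamma)=I(E)$.

Fix real numbers $\nu>1$ and $c>1$. Let $L_\varepsilon$ be the least $L$ for which $\mathrm E_{Q_\varepsilon}[\hat P_\varepsilon(E)^\nu]\le cP_\varepsilon(E)^\nu$, with $L_\varepsilon=\infty$ if there is none. Put

$$
a_\nu(E,\mathbf Q)=\limsup_{\varepsilon\to0}\varepsilon\log L_\varepsilon\ \ge 0,
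$$

and call $\mathbf Q$ *$\nu$-efficient* if $a_\nu(E,\mathbf Q)=0$. For substochastic measures $\mu\ll\xi$, write $D(\mu\|\xi)=\int\log(d\mu/d\xi)\,d\mu$.

Sadowsky's Theorem 2 asserts, for convex $I$ and integer $\nu\ge2$, that every $\nu$-efficient candidate satisfies

$$
\limsup_{\substack{x\to\gamma\\ x\in E^o\cap\mathscr F}}\ \liminf_{\varepsilon\to0}\ \varepsilon D\big(1_EP_\varepsilon^{\lambda_x}\|Q_\varepsilon\big)=0 \tag{3}
$$

at each point of continuity $\gamma$. The substance of the theorem is the following bound.

**THEOREM 1.** *Assume* (A), *and let $E$ be a continuity set. For every candidate $\mathbf Q$ and every $x\in E\cap\mathscr F$,*

$$
\begin{aligned}
0&\le\liminf_{\varepsilon\to0}\varepsilon D\big(1_EP_\varepsilon^{\lambda_x}\|Q_\varepsilon\big)
\le\limsup_{\varepsilon\to0}\varepsilon D\big(1_EP_\varepsilon^{\lambda_x}\|Q_\varepsilon\big)\\
&\le a_\nu(E,\mathbf Q)+\frac{\nu}{\nu-1}\big[I(x)-I(E)\big].
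\end{aligned} \tag{4}
$$

Setting $a_\nu(E,\mathbf Q)=0$ and letting $I(x)\to I(E)$ gives the necessary condition at once.

**COROLLARY 1** (Sadowsky's theorem, corrected). *Assume* (A), *let $E$ be a continuity set and let $\mathbf Q$ be $\nu$-efficient. Then*

$$
\lim_{n\to\infty}\limsup_{\varepsilon\to0}\varepsilon D\big(1_EP_\varepsilon^{\lambda_{x_n}}\|Q_\varepsilon\big)=0 \tag{5}
$$

*whenever $x_n\in E\cap\mathscr F$ and $I(x_n)\to I(E)$. Moreover,* (3) *holds at every point of continuity $\gamma$ such that*

$$
I(x)\to I(\gamma)\qquad\text{as }x\to\gamma\text{ in }E^o\cap\mathscr F. \tag{6}
$$

**REMARK 1.** Every continuity set contains sequences to which (5) applies, by definition. Condition (6) holds whenever $I$ is continuous at $\gamma$. This is the case if $\mathscr X=\mathbf R^d$, $I$ is convex and $\gamma$ is interior to $\{I<\infty\}$.

**REMARK 2.** For convex $I$, integer $\nu$ and $x\in E^o\cap\mathscr F$, the bound (4) on the lower limit is implicit in Sadowsky's proof, with the same constant.

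The next result is not needed for Theorem 1 or Corollary 1. It shows that (6) cannot be weakened.

**THEOREM 2.** *Assume* (A), *and let $E$ be a continuity set. The conditional laws $Q_\varepsilon=P_\varepsilon(\cdot\,|E)$, defined for small $\varepsilon$, are $\nu$-efficient for every $\nu>1$, and*

$$
\liminf_{\varepsilon\to0}\varepsilon D\big(1_EP_\varepsilon^{\lambda_x}\|Q_\varepsilon\big)\ge I(x)-I(E)
\qquad\text{for all }x\in E^o\cap\mathscr F. \tag{7}
$$

*Consequently, at a point of continuity $\gamma$, condition* (3) *is necessary for $\nu$-efficiency if and only if* (6) *holds.*

## 3. Sample path probabilities.

Let $\mathscr X$ be the space of continuous paths on $[0,1]$ starting at $0$, with the supremum norm. Let $P_\varepsilon$ be the law of $\sqrt\varepsilon B$, where $B$ is standard Brownian motion. By Schilder's theorem [Dembo and Zeitouni (1993), Section 5.2], the large deviations principle holds with the convex good rate function

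$$
I(y)=\frac12\int_0^1\dot y(t)^2\,dt,
$$

taken to be infinite unless $y$ is absolutely continuous. Since $\Lambda_\varepsilon(\lambda)=\frac12\operatorname{var}\langle\lambda,B\rangle<\infty$, Sadowsky's hypotheses on $\mathbf P$ hold.

Every $C^2$ path $x\in\mathscr X$ is exposed. Indeed, put $\langle\lambda_x,y\rangle=\dot x(1)y(1)-\int_0^1\ddot x\,y\,dt$. If $I(y)<\infty$ and $y\neq x$, integration by parts gives

$$
I(y)-I(x)-\langle\lambda_x,y-x\rangle=I(y-x)>0.
$$

Take $E=\{y:y(1)\ge1\}$ and $\gamma(t)=t$. The inequality $I(y)\ge y(1)^2/2$ and the paths $(1+1/n)\gamma$ show that $E$ is a continuity set with $I(E)=1/2$, and that $\gamma$ is a point of continuity. The paths

$$
x_n(t)=\Big(1+\frac1n\Big)t+\frac{\sin(2\pi nt)}{2\pi n}
$$

also belong to $E^o\cap\mathscr F$ and converge to $\gamma$. However,

$$
I(x_n)=\frac12\Big(1+\frac1n\Big)^2+\frac14>\frac34 .
$$

By (7), the left side of (3) is at least $1/4$ for the zero variance sampler. This disproves the printed statement.

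It would not help to require (3) only along some sequence tending to $\gamma$. Consider

$$
E'=\{y:y(1)\le-1\}\cup\{y:y(1)>1,\ I(y)>3/4\}.
$$

Its closure lies in $\{|y(1)|\ge1\}$, so the paths $-(1+1/n)\gamma$ show that it is a continuity set with $I(E')=1/2$. The second piece is open by lower semicontinuity and contains every $x_n$. Thus $\gamma$ is again a point of continuity. For $E'$, the right side of (7) exceeds $1/4$ at every admissible $x$ within distance $1$ of $\gamma$.

Sadowsky's application to random walk level crossing, his Proposition 1, is unaffected. In his notation, it uses only piecewise linear paths with

$$
I(x)=t_0\Lambda_Z^*(x_0/t_0),\qquad (t_0,x_0)\to(\tau^*,e(\tau^*)).
$$

His definition of $\theta^*$ requires $e(\tau^*)/\tau^*$ to be interior to the domain of $\Lambda_Z^*$. Hence $I(x)\to I(E)$ along these paths, and (4) supplies the condition that he invokes.

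## 4. Proofs.

The first lemma involves no asymptotics. Write $\log^+u=\max\{\log u,0\}$.

**LEMMA 1.** *Let $P,Q,R$ be probability measures with $1_EP=WQ$ and $R=fP$, where $f>0$ and $P(E)>0$. Let $s>0$, and suppose that $M=\mathrm E_Q[W^\nu]$ and $A=\mathrm E_R[f^s]^{1/s}$ are finite. Then*

$$
(\nu-1)D(1_ER\|Q)\le1+\frac\nu s+\log^+(MA^\nu).
$$

PROOF. The density of $1_ER$ with respect to $Q$ is $fW$. Almost everywhere with respect to $1_ER$, it is positive and

$$
(\nu-1)\log(fW)=\log\frac{W^{\nu-1}}{Mf}+\frac\nu s\log\frac{f^s}{A^s}+\log(MA^\nu).
$$

Apply $\log u\le u$ to the first two logarithms on the right, and integrate against $1_ER$. Both fractions have integral at most $1$. For the second this is the definition of $A$. For the first it follows from

$$
\mathrm E_R[W^{\nu-1}/f;E]=\mathrm E_P[W^{\nu-1};E]=M. \qquad\square
$$

Now assume (A), fix $x\in\mathscr F$ and put

$$
\varphi(y)=I(x)+\langle\lambda_x,y-x\rangle .
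$$

Thus $\varphi\le I$, with equality only at $x$. For small $\varepsilon$, the twisted law $R_\varepsilon=P_\varepsilon^{\lambda_x}$ has $P_\varepsilon$-density $f_\varepsilon=e^{\varphi/\varepsilon}/Z_\varepsilon$, where $Z_\varepsilon=\mathrm E_{P_\varepsilon}[e^{\varphi/\varepsilon}]$. Applying (2) to $\varphi$ and to $3\varphi$ gives

$$
\varepsilon\log Z_\varepsilon\to0
\qquad\text{and}\qquad
3\varphi\le I+C\ \text{ for some }C<\infty. \tag{8}
$$

**LEMMA 2.** *For each $r>I(x)$ there is an $s>0$ such that $A_\varepsilon=\mathrm E_{R_\varepsilon}[f_\varepsilon^s]^{1/s}$ satisfies $\lim_{\varepsilon\to0}\varepsilon\log A_\varepsilon\le r$.*

PROOF. Since $A_\varepsilon^s=\mathrm E_{P_\varepsilon}[f_\varepsilon^{1+s}]$, (2) and (8) give

$$
\varepsilon\log A_\varepsilon\to\sup_{\mathscr X}h_s,
\qquad h_s=\varphi-\frac{I-\varphi}{s}.
$$

The closed sets $K_s=\{h_s\ge r\}$ decrease as $s\downarrow0$. Their intersection is empty, because $h_s(x)=I(x)<r$ and $h_s(y)\to-\infty$ for $y\ne x$. On $K_1$, the function $I$ is finite and

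$$
I+r\le2\varphi\le\tfrac23(I+C).
$$

So $K_1$ lies in a level set of $I$ and is compact. Therefore some $K_s$ is empty. $\square$

PROOF OF THEOREM 1. Since $u\log u\ge-1/e$, we have $D(1_ER_\varepsilon\|Q_\varepsilon)\ge-1/e$. This gives the first inequality in (4).

For the last, we may assume that $a=a_\nu(E,\mathbf Q)$ is finite, so that $L_\varepsilon<\infty$ for small $\varepsilon$. Put $M_\varepsilon=\mathrm E_{Q_\varepsilon}[W_\varepsilon^\nu]$. Nonnegative numbers satisfy $\sum w_l^\nu\le(\sum w_l)^\nu$, so (1) with $L=L_\varepsilon$ yields

$$
L_\varepsilon^{1-\nu}M_\varepsilon\le\mathrm E_{Q_\varepsilon}\big[\hat P_\varepsilon(E)^\nu\big]\le cP_\varepsilon(E)^\nu .
$$

Hence $\limsup_{\varepsilon\to0}\varepsilon\log M_\varepsilon\le(\nu-1)a-\nu I(E)$. Given $r>I(x)$, take $s$ from Lemma 2. It does not depend on $\varepsilon$, so Lemma 1 gives

$$
(\nu-1)\limsup_{\varepsilon\to0}\varepsilon D(1_ER_\varepsilon\|Q_\varepsilon)
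\le\big[(\nu-1)a+\nu\big(r-I(E)\big)\big]^+ .
$$

The expression in brackets is positive, since $r>I(x)\ge I(E)$. Let $r\downarrow I(x)$. $\square$

This completes the proof of the necessary condition. It remains to show that the correction is the exact one.

PROOF OF THEOREM 2. Write $p_\varepsilon=P_\varepsilon(E)$. Under the conditional law, $W_\varepsilon=p_\varepsilon$ almost surely. Hence $L_\varepsilon=1$ and $\mathbf Q$ is $\nu$-efficient.

Fix $x\in E^o\cap\mathscr F$ and $\delta>0$, and let $U=E^o\cap\{\varphi>I(x)-\delta\}$, an open neighborhood of $x$. We first check the standard fact that $R_\varepsilon(U)\to1$. Choose a continuous seminorm $q$ with $\{y:q(y-x)<1\}\subset U$, and set $g(y)=\min\{q(y-x)-1,0\}$. Since $g$ vanishes off $U$, (2) and (8) give

$$
\limsup_{\varepsilon\to0}\varepsilon\log R_\varepsilon(U^c)
\le\lim_{\varepsilon\to0}\varepsilon\log\mathrm E_{R_\varepsilon}\big[e^{g/\varepsilon}\big]
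=\sup_{\mathscr X}\,(\varphi+g-I).
$$

The function $\varphi+g-I$ equals $-1$ at $x$ and is negative elsewhere. It is upper semicontinuous and at most $(C-2I)/3$, so its upper level sets are compact. Its supremum is therefore attained and negative, and $R_\varepsilon(U)\to1$.

On $E$, the density of $1_ER_\varepsilon$ with respect to $Q_\varepsilon$ is $p_\varepsilon f_\varepsilon$. Using the definition of $U$ on $U$, and $u\log u\ge-1/e$ on $E\setminus U$, we obtain

$$
\varepsilon D(1_ER_\varepsilon\|Q_\varepsilon)
\ge R_\varepsilon(U)\big[\varepsilon\log p_\varepsilon+I(x)-\delta-\varepsilon\log Z_\varepsilon\big]-\frac\varepsilon e .
$$

Letting $\varepsilon\to0$ and then $\delta\downarrow0$ proves (7).

Finally, suppose that (3) holds for every $\nu$-efficient candidate. Then it holds for the conditional laws. Since $I(x)\ge I(E)=I(\gamma)$ on $E$, (7) forces (6). The converse is Corollary 1. $\square$

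## 5. Discussion and conclusion.

Three changes account for the shortness of the proof of Theorem 1.

First, a necessary condition needs only a lower bound on the moment of the estimator. The inequality $\sum w_l^\nu\le(\sum w_l)^\nu$ therefore replaces the expansion in Sadowsky's Lemma 1, and it allows noninteger $\nu$.

Second, Lemma 1 above compares moment and entropy at fixed $\varepsilon$ and applies directly to the unnormalized measure $1_EP_\varepsilon^{\lambda_x}$. This removes the Fenchel transforms, the conditioning and the variational formula of his Lemmas 2, 4, 5 and 6.

Third, the twisted laws enter only through the number $A_\varepsilon$. The large deviations principles of his Lemma 3 are not needed, and neither is the convergence $P_\varepsilon^{\lambda_x}(E)\to1$. Theorem 1 uses (2) only for affine $h$, where it is the textbook identity $\lim\Lambda_\varepsilon=I^*$ that already underlies Sadowsky's setting.

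The correction affects how the condition should be applied. In a path space, a trajectory can be uniformly close to a minimizer and still have a much larger rate. An efficient sampler need not resemble the twist at such a trajectory, so test paths should be chosen with rates tending to $I(E)$.

## REFERENCES

ANANTHARAM, V. (2017). A variational characterization of Rényi divergences. arXiv:1701.07796.

ASMUSSEN, S. and GLYNN, P. W. (2007). *Stochastic Simulation: Algorithms and Analysis*. Springer, New York.

BEH, J., FLAYAC, E., MORIO, J. and SIMATOS, F. (2026). Consistency considerations for rare-event importance sampling. arXiv:2611.10094.

CHATTERJEE, S. and DIACONIS, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

DEMBO, A. and ZEITOUNI, O. (1993). *Large Deviations Techniques and Applications*. Jones and Bartlett, Boston.

DIEKER, A. B. and MANDJES, M. (2005). On asymptotically efficient simulation of large deviation probabilities. *Adv. in Appl. Probab.* **37** 539–552.

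GUYADER, A. and TOUCHETTE, H. (2020). Efficient large deviation estimation based on importance sampling. arXiv:2003.05274.

MIRONOV, I. (2017). Rényi differential privacy. arXiv:1702.07476.

SADOWSKY, J. S. (1993). On the optimality and stability of exponential twisting in Monte Carlo estimation. *IEEE Trans. Inform. Theory* **39** 119–128.

SADOWSKY, J. S. (1996). On Monte Carlo estimation of large deviations probabilities. *Ann. Appl. Probab.* **6** 399–422.
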